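# A short convergence proof for the relaxation of vector-valued Allen-Cahn MPEC problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Farshbaf-Shaker states that stationary points of regularized-relaxed vector-valued Allen-Cahn control problems have a subsequence whose limit satisfies a weak form of C-stationarity. We give a short proof of this theorem, with the misprints in its limit adjoint equation corrected. The multipliers are controlled by a single energy inequality. As in the original, the controls are assumed to be bounded and the multiplier of an auxiliary norm constraint is assumed to be $O(1/\gamma)$, where $\gamma\to\infty$ is the regularization parameter. For the relaxation parameter $\alpha_\gamma\to0$ we need only $\alpha_\gamma\gamma^2\to\infty$, in place of $\alpha_\gamma\ge c\gamma^{-1/2}$.

**Key words.** Allen-Cahn system, parabolic obstacle problem, MPEC, relaxation, Moreau-Yosida regularization, C-stationarity.

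**AMS subject classification.** 49K20, 49J20, 35K86, 90C33

## 1 Introduction

A phase-field model describes a mixture of $N\ge2$ phases by the vector $y$ of their volume fractions. This vector lies in the Gibbs simplex

$$G:=\{v\in\mathbb R^N: v\ge0,\ v\cdot\mathbf 1=1\},\qquad \mathbf 1=(1,\dots,1)^T .$$

The Allen-Cahn dynamics with multi-obstacle potential is the $L^2$ gradient flow, among $G$-valued functions, of the Ginzburg-Landau energy

$$E(y):=\int_\Omega\Big(\frac\varepsilon2|\nabla y|^2-\frac1{2\varepsilon}|y|^2\Big)\,dx,\qquad\varepsilon>0. \tag{1.1}$$

The constraint makes this flow a variational inequality. Steering it by a control therefore leads to a mathematical program with equilibrium constraints (MPEC).

**Notations.** Let $\Sigma:=\{v: v\cdot\mathbf 1=1\}$ and $T\Sigma:=\{v: v\cdot\mathbf 1=0\}$, and let $P$ be the orthogonal projection of $\mathbb R^N$ onto $T\Sigma$. Inequalities between vectors and the parts $v^\pm:=\max(0,\pm v)$ are understood componentwise.

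Functions are $\mathbb R^N$-valued unless stated otherwise. A subscript $G$, $\Sigma$ or $T\Sigma$ on a function space restricts the values to that set. We put $\Omega_T:=(0,T)\times\Omega$ and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega_T)$. Those of $L^2(\Omega)$ carry the subscript $\Omega$. Dual pairings, integrated over time, are written $\langle\cdot,\cdot\rangle$. Further,

$$\mathcal V:=L^\infty(0,T;H^1(\Omega))\cap H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)),$$

$$W:=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*).$$

The set $\mathcal V^{hN}_\Sigma$ consists of the $y\in\mathcal V_\Sigma$ with vanishing normal derivative on $(0,T)\times\partial\Omega$. The Hilbert space $W$ embeds continuously into $C([0,T];L^2(\Omega))$, and

$$\langle\partial_tv,w\rangle+\langle\partial_tw,v\rangle=(v(T),w(T))_\Omega-(v(0),w(0))_\Omega\qquad\text{for } v,w\in W, \tag{1.2}$$

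see [10, Section 3.4]. Throughout we assume:

**(H1)** $\Omega\subset\mathbb R^d$ is a bounded domain which is convex or of class $C^{1,1}$. The numbers $T,\varepsilon,\nu_d,\nu_T,\nu_u,R$ are positive, and $y_0\in H^1_G(\Omega)$, $y_d\in L^2(\Omega_T)$, $y_T\in L^2(\Omega)$.

### 1.1 Allen-Cahn MPEC problem

The upper level problem $(\mathcal P)$ of [4] is to minimize

$$J(y,u):=\frac{\nu_d}2\|y-y_d\|^2+\frac{\nu_T}2\|y(T)-y_T\|_\Omega^2+\frac{\nu_u}{2\varepsilon}\|u\|^2$$

over $(y,u,\xi)\in\mathcal V^{hN}_\Sigma\times L^2_{T\Sigma}(\Omega_T)\times L^2(\Omega_T)$. The constraints are the bound $\frac12\|\xi\|^2\le R$ and the lower level problem in complementarity form,

$$\varepsilon\partial_ty-\varepsilon\Delta y-\frac1\varepsilon P(y+\xi)=u,\qquad y(0)=y_0, \tag{LLP}$$

$$y\ge0,\qquad\xi\ge0,\qquad(\xi,y)=0. \tag{CC}$$

The usual constraint qualifications fail for such problems, so optimality conditions are derived by approximation. Relaxations of the complementarity condition were studied by Bergounioux [1] for the obstacle problem and by Scholtes [9] in finite dimensions. Hintermüller and Kopacka [7] and Hintermüller and Tber [8] combined relaxation with a Moreau-Yosida regularization of the state constraint. Farshbaf-Shaker [4] carried this scheme over to $(\mathcal P)$. Penalty approaches to Allen-Cahn MPECs are treated in [3, 5], and [2] surveys both methods.

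Our aim is a short proof of the main result of [4], its Theorem 6, on limits of stationary points of the approximating problems. The proof in [4] involves:

- a decomposition of $\Omega_T$ according to the size of each component of the state;
- a Grönwall argument for the adjoint state;
- a second duality computation, which bounds the Moreau-Yosida multiplier;
- a case distinction for the multiplier $r_\gamma$ of the relaxed constraint.

None of these is needed here. We test the adjoint equation with the adjoint state, as in [4], but we retain the two nonnegative terms $r_\gamma^2\alpha_\gamma$ and $r_\gamma\gamma\|y_\gamma^-\|^2$ which this produces. The limit product conditions follow directly from the bounds on these two terms. Nonnegativity of the limit state comes from dividing the adjoint equation by $\gamma$. We keep the hypotheses of [4] on the controls and on the multiplier of the norm constraint, and weaken the one on $\alpha_\gamma$; see (O1)-(O3) below.

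Several ingredients have counterparts in [4]. Identity (4.1) is Claim 1 in the proof of Lemma 2 there, and (4.2) is a version of its estimate (5.13). A lower bound on $r_\gamma(\xi_\gamma,p_\gamma)$ occurs in one branch of its case distinction. No result of [4] is used without proof.

Section 2 contains the linear estimate for the state. Section 3 states the approximating problems and their optimality system. The convergence theorem is proved in Section 4.

## 2 Lower level problem: the state estimate

The following standard bound does not involve (CC).

**Lemma 1.** *If $y\in\mathcal V^{hN}_\Sigma$ and $u,\xi\in L^2(\Omega_T)$ satisfy (LLP), then*

$$\|y\|_{\mathcal V}\le C\big(\|y_0\|_{H^1(\Omega)}+\|u\|+\|\xi\|\big), \tag{2.1}$$

*where $C$ depends only on $\Omega$, $T$ and $\varepsilon$.*

*Proof.* Multiplying (LLP) by $y$ gives $\frac d{dt}\|y\|_\Omega^2\le C(\|y\|_\Omega^2+\|u\|_\Omega^2+\|\xi\|_\Omega^2)$. By Grönwall's lemma, $\sup_t\|y(t)\|_\Omega$ is bounded by the right side of (2.1). By (LLP), so is the $L^2(\Omega_T)$ norm of $f:=\partial_ty-\Delta y$. Expanding $|f|^2$ and using the boundary condition, we obtain

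$$\|\nabla y(t)\|_\Omega^2+\int_0^t\big(\|\partial_ty\|_\Omega^2+\|\Delta y\|_\Omega^2\big)\,ds=\|\nabla y_0\|_\Omega^2+\int_0^t\|f\|_\Omega^2\,ds .$$

Finally, on a bounded convex or $C^{1,1}$ domain, every $v\in H^2(\Omega)$ with vanishing normal derivative satisfies $\|v\|_{H^2(\Omega)}\le C(\|\Delta v\|_\Omega+\|v\|_\Omega)$; see [6, Chapters 2 and 3]. □

## 3 Regularized-relaxed upper level problems

Fix a scalar function $\bar\lambda\in L^2(\Omega_T)$ with $\bar\lambda\ge0$. For $\gamma>0$ and $\alpha_\gamma>0$, the problem $(\mathcal P_\gamma)$ is to minimize

$$J(y,u)+\frac1{2\gamma}\|(\bar\lambda\mathbf 1-\gamma y)^+\|^2$$

subject to (LLP), $\xi\ge0$, $(\xi,y)\le\alpha_\gamma$ and $\frac12\|\xi\|^2\le R$.

To state its first order conditions, put

$$a(p,\varphi):=\varepsilon(\nabla p,\nabla\varphi)-\frac1\varepsilon(p,\varphi).$$

Fix $X\in\{\mathbb R^N,T\Sigma\}$, and let $W_X$ be the closed subspace of $X$-valued functions in $W$.

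**Definition 1.** *A stationary point of $(\mathcal P_\gamma)$ is a tuple*

$$(y_\gamma,u_\gamma,\xi_\gamma,p_\gamma,\mu_\gamma,r_\gamma,\kappa_\gamma)\in\mathcal V^{hN}_\Sigma\times L^2_{T\Sigma}(\Omega_T)\times L^2(\Omega_T)\times W_{T\Sigma}\times L^2(\Omega_T)\times\mathbb R\times\mathbb R$$

*such that $(y_\gamma,u_\gamma,\xi_\gamma)$ solves (LLP) and, with*

$$\lambda_\gamma:=(\bar\lambda\mathbf 1-\gamma y_\gamma)^+,\qquad\vartheta_\gamma:=r_\gamma\xi_\gamma-\lambda_\gamma,$$

*the following conditions hold:*

$$-\varepsilon\langle\partial_tp_\gamma,\varphi\rangle+a(p_\gamma,\varphi)-(\vartheta_\gamma,\varphi)=\nu_d(y_\gamma-y_d,\varphi)\quad\forall\varphi\in W_X, \tag{3.1}$$

$$\varepsilon p_\gamma(T)=\nu_TP(y_\gamma(T)-y_T), \tag{3.2}$$

$$p_\gamma+\frac{\nu_u}\varepsilon u_\gamma=0, \tag{3.3}$$

$$\frac1\varepsilon p_\gamma=\mu_\gamma-\kappa_\gamma\xi_\gamma-r_\gamma y_\gamma, \tag{3.4}$$

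$$\xi_\gamma\ge0,\qquad\mu_\gamma\ge0,\qquad(\xi_\gamma,\mu_\gamma)=0, \tag{3.5}$$

$$\kappa_\gamma\ge0,\qquad\tfrac12\|\xi_\gamma\|^2\le R,\qquad\kappa_\gamma\big(\tfrac12\|\xi_\gamma\|^2-R\big)=0, \tag{3.6}$$

$$r_\gamma\ge0,\qquad(\xi_\gamma,y_\gamma)\le\alpha_\gamma,\qquad r_\gamma(\xi_\gamma,y_\gamma)=r_\gamma\alpha_\gamma. \tag{3.7}$$

**Remark 1.** This definition includes the system (4.21)-(4.29) of [4].

(a) There the adjoint equation is posed in $L^2(0,T;H^1(\Omega)^*)$, which is the case $X=\mathbb R^N$, $W_X=W$. Since variations of the state are tangent to $\Sigma$, differentiating the Lagrangian gives only the weaker condition with $X=T\Sigma$. Our proof covers both cases at once.

(b) The terminal condition is printed in [4] as $p_\gamma(T)=\nu_T(y_\gamma(T)-y_T)$. Because $p_\gamma(T)$ is $T\Sigma$-valued, this implies (3.2) with $\varepsilon\nu_T$ in place of $\nu_T$, and $P$ then acts as the identity. The arbitrary constant $\nu_T$ occurs nowhere else in the system, so this version is covered as well.

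## 4 Optimality for the limit problem $(\mathcal P)$

Let $\gamma\ge1$ run through a sequence tending to infinity, and choose a stationary point of $(\mathcal P_\gamma)$ for each $\gamma$. From now on $C$ denotes constants independent of $\gamma$. We assume:

- **(O1)** $\|u_\gamma\|\le C$;
- **(O2)** $\alpha_\gamma\to0$ and $\alpha_\gamma\gamma^2\to\infty$;
- **(O3)** $\kappa_\gamma\gamma\le C$.

Conditions (O1) and (O3) are those of [4]. That paper takes $\alpha_\gamma\downarrow0$ with $(\alpha_\gamma\sqrt\gamma)^{-1}\le C$, which implies (O2). We abbreviate

$$\Lambda:=\frac14\|\bar\lambda\mathbf 1\|^2,\qquad\omega_\gamma:=\kappa_\gamma(\lambda_\gamma,\xi_\gamma)+\Lambda\frac{r_\gamma}\gamma .$$

The first lemma uses neither differential equation.

**Lemma 2.** *Every stationary point satisfies*

$$\frac1\varepsilon(p_\gamma,\xi_\gamma)=-\kappa_\gamma\|\xi_\gamma\|^2-r_\gamma\alpha_\gamma, \tag{4.1}$$

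$$0\le(\lambda_\gamma,y_\gamma^+)\le\frac\Lambda\gamma, \tag{4.2}$$

$$\frac1\varepsilon(\vartheta_\gamma,p_\gamma)+r_\gamma^2\alpha_\gamma+r_\gamma\gamma\|y_\gamma^-\|^2\le\omega_\gamma. \tag{4.3}$$

*Proof.* For (4.1), multiply (3.4) by $\xi_\gamma$ and use (3.5) and (3.7). Estimate (4.2) follows from $s(\bar\lambda-\gamma s)^+\le\bar\lambda^2/(4\gamma)$ for $s\ge0$.

Since $\bar\lambda\ge0$, we have $\lambda_\gamma\ge\gamma y_\gamma^-$. With (4.2) this gives

$$(\lambda_\gamma,y_\gamma)\le\frac\Lambda\gamma-\gamma\|y_\gamma^-\|^2 .$$

By (4.1) and (3.4),

$$\frac1\varepsilon(\vartheta_\gamma,p_\gamma)=-r_\gamma\kappa_\gamma\|\xi_\gamma\|^2-(\lambda_\gamma,\mu_\gamma)-r_\gamma^2\alpha_\gamma+\kappa_\gamma(\lambda_\gamma,\xi_\gamma)+r_\gamma(\lambda_\gamma,y_\gamma).$$

The first two terms on the right are nonpositive. Inserting the preceding bound in the last term gives (4.3). □

**Lemma 3.** *Under (H1) and (O1)-(O3),*

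$$\|y_\gamma\|_{\mathcal V}+\|p_\gamma\|_{L^2(0,T;H^1(\Omega))}+\|p_\gamma(0)\|_\Omega+|(\vartheta_\gamma,p_\gamma)|\le C, \tag{4.4}$$

*and*

$$r_\gamma\alpha_\gamma\to0,\qquad\frac{r_\gamma}\gamma\to0,\qquad r_\gamma\|y_\gamma^-\|\to0. \tag{4.5}$$

*Proof.* By (O1), (3.3) and (3.6), the functions $u_\gamma$, $p_\gamma$ and $\xi_\gamma$ are bounded in $L^2(\Omega_T)$. Lemma 1 bounds $y_\gamma$ in $\mathcal V$, and then (3.2) bounds $p_\gamma(T)$ in $L^2(\Omega)$. Choosing $\varphi=p_\gamma$ in (3.1) and using (1.2), we get

$$\frac\varepsilon2\|p_\gamma(0)\|_\Omega^2+\varepsilon\|\nabla p_\gamma\|^2-(\vartheta_\gamma,p_\gamma)=\frac\varepsilon2\|p_\gamma(T)\|_\Omega^2+\frac1\varepsilon\|p_\gamma\|^2+\nu_d(y_\gamma-y_d,p_\gamma). \tag{4.6}$$

The right side is bounded. Divide by $\varepsilon$ and add (4.3):

$$\frac12\|p_\gamma(0)\|_\Omega^2+\|\nabla p_\gamma\|^2+r_\gamma^2\alpha_\gamma+r_\gamma\gamma\|y_\gamma^-\|^2\le C+\omega_\gamma. \tag{4.7}$$

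The function $\lambda_\gamma/\gamma=(\bar\lambda\mathbf 1/\gamma-y_\gamma)^+$ is bounded in $L^2(\Omega_T)$. Hence (O3), Young's inequality and (O2) yield

$$\omega_\gamma\le\kappa_\gamma\gamma\,\|\lambda_\gamma/\gamma\|\,\|\xi_\gamma\|+\frac{\Lambda^2}{2\alpha_\gamma\gamma^2}+\frac12r_\gamma^2\alpha_\gamma\le C+\frac12r_\gamma^2\alpha_\gamma .$$

So all four terms on the left of (4.7) are bounded. By (4.6), $(\vartheta_\gamma,p_\gamma)$ is bounded too, which proves (4.4). The bounds on the last two terms give

$$r_\gamma\alpha_\gamma\le C\sqrt{\alpha_\gamma},\qquad\frac{r_\gamma}\gamma\le\frac C{\gamma\sqrt{\alpha_\gamma}},\qquad r_\gamma\|y_\gamma^-\|\le C\sqrt{\frac{r_\gamma}\gamma},$$

and (4.5) follows from (O2). □

**Theorem 1.** *Let (H1) hold, and consider stationary points of $(\mathcal P_\gamma)$, $\gamma\to\infty$, which satisfy (O1)-(O3). Then there are*

$$y^\star\in\mathcal V^{hN}_\Sigma,\qquad u^\star,p^\star\in L^2(0,T;H^1_{T\Sigma}(\Omega)),\qquad\xi^\star\in L^2(\Omega_T),\qquad\vartheta^\star\in W_X^*$$

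*and a subsequence along which*

$$\begin{array}{lll}
y_\gamma\to y^\star&\text{weakly in}&L^2(0,T;H^2(\Omega))\text{ and in }H^1(0,T;L^2(\Omega)),\\
y_\gamma\to y^\star&\text{weak-star in}&L^\infty(0,T;H^1(\Omega)),\\
u_\gamma\to u^\star,\ p_\gamma\to p^\star&\text{weakly in}&L^2(0,T;H^1_{T\Sigma}(\Omega)),\\
\xi_\gamma\to\xi^\star&\text{weakly in}&L^2(\Omega_T),\\
\partial_tp_\gamma\to\partial_tp^\star&\text{weakly in}&W^*,\\
\vartheta_\gamma\to\vartheta^\star&\text{weakly in}&W_X^*.
\end{array}$$

*Here $\partial_tp^\star\in W^*$ is an extension of the distributional time derivative of $p^\star$. The triple $(y^\star,u^\star,\xi^\star)$ satisfies (LLP) and (CC), and*

$$\frac12\|\xi^\star\|^2\le R,\qquad p^\star+\frac{\nu_u}\varepsilon u^\star=0. \tag{4.8}$$

*For all $\varphi\in W_X$ with $\varphi(0)=0$,*

$$\varepsilon\langle\partial_t\varphi,p^\star\rangle+a(p^\star,\varphi)-\langle\vartheta^\star,\varphi\rangle=\nu_d(y^\star-y_d,\varphi)+\nu_T\big(P(y^\star(T)-y_T),\varphi(T)\big)_\Omega. \tag{4.9}$$

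*Finally, along the subsequence,*

$$\lim(p_\gamma,\xi_\gamma)=0,\qquad\lim(\vartheta_\gamma,y_\gamma^+)=0,\qquad\lim(\vartheta_\gamma,p_\gamma)\le0. \tag{4.10}$$

*Proof.* *Step 1: The linear equations.* By (4.4), (3.3) and (3.6), we can choose a subsequence along which $y_\gamma$, $u_\gamma$, $p_\gamma$ and $\xi_\gamma$ converge as stated, $p_\gamma(0)$ converges weakly in $L^2(\Omega)$ to some $p_0$, and the numbers $(\vartheta_\gamma,p_\gamma)$ converge. Since $\mathcal V$ embeds into $H^1(\Omega_T)$, Rellich's theorem gives $y_\gamma\to y^\star$ strongly in $L^2(\Omega_T)$. The time traces $y_\gamma(0)$ and $y_\gamma(T)$ converge weakly in $L^2(\Omega)$ to those of $y^\star$.

Closed convex conditions are preserved under weak limits. Thus $y^\star\in\mathcal V^{hN}_\Sigma$ and $\xi^\star\ge0$, and (LLP) and (4.8) hold.

By (1.2) and (3.2), for every $\varphi\in W$,

$$\langle\partial_tp_\gamma,\varphi\rangle\to-\langle\partial_t\varphi,p^\star\rangle+\frac{\nu_T}\varepsilon\big(P(y^\star(T)-y_T),\varphi(T)\big)_\Omega-(p_0,\varphi(0))_\Omega .$$

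The limit is a bounded functional on $W$. On $C_c^\infty(\Omega_T)$ it agrees with the distributional time derivative of $p^\star$, and we denote it by $\partial_tp^\star$. Then (3.1) shows that, for every $\varphi\in W_X$,

$$(\vartheta_\gamma,\varphi)\to-\varepsilon\langle\partial_tp^\star,\varphi\rangle+a(p^\star,\varphi)-\nu_d(y^\star-y_d,\varphi)=:\langle\vartheta^\star,\varphi\rangle .$$

As $W$ and $W_X$ are reflexive, these are the two remaining weak convergences. Taking $\varphi(0)=0$ gives (4.9).

*Step 2: Complementarity.* The strong convergence of $y_\gamma$ and (4.5) give, strongly in $L^2(\Omega_T)$,

$$\frac{\lambda_\gamma}\gamma=\Big(\frac{\bar\lambda}\gamma\mathbf 1-y_\gamma\Big)^+\to(y^\star)^-,\qquad\frac{\vartheta_\gamma}\gamma=\frac{r_\gamma}\gamma\xi_\gamma-\frac{\lambda_\gamma}\gamma\to-(y^\star)^-. \tag{4.11}$$

For $\varphi\in W_{T\Sigma}\subset W_X$ the numbers $(\vartheta_\gamma,\varphi)$ are bounded by Step 1, so $((y^\star)^-,\varphi)=0$. Take $\varphi=\psi\,(e_i-e_j)$, with scalar $\psi\in C_c^\infty(\Omega_T)$ and coordinate vectors $e_i,e_j$. It follows that all components of $(y^\star)^-$ coincide almost everywhere.

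Because $y^\star\cdot\mathbf 1=1$, at almost every point at least one of these components is zero. Hence $y^\star\ge0$. Now

$$0\le(\xi^\star,y^\star)=\lim(\xi_\gamma,y_\gamma)\le\lim\alpha_\gamma=0,$$

and (CC) is proved.

*Step 3: The product conditions.* The first limit in (4.10) follows from (4.1), since $\kappa_\gamma\to0$ and $r_\gamma\alpha_\gamma\to0$.

For the second, we use $y_\gamma^+=y_\gamma+y_\gamma^-$ and (3.7) to write

$$(\vartheta_\gamma,y_\gamma^+)=r_\gamma\alpha_\gamma+r_\gamma(\xi_\gamma,y_\gamma^-)-(\lambda_\gamma,y_\gamma^+).$$

Each term tends to zero by (4.5) and (4.2).

For the third, Step 2 shows that $\lambda_\gamma/\gamma\to0$ in $L^2(\Omega_T)$. Therefore (4.3), (O3) and (4.5) give

$$\frac1\varepsilon(\vartheta_\gamma,p_\gamma)\le\omega_\gamma=\kappa_\gamma\gamma\Big(\frac{\lambda_\gamma}\gamma,\xi_\gamma\Big)+\Lambda\frac{r_\gamma}\gamma\to0 .\qquad\square$$

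**Remark 2.** For $X=\mathbb R^N$, Theorem 1 is [4, Theorem 6] under the weaker condition (O2), with the normalization of Remark 1(b) and one correction. In [4, (5.3)] the terms containing $\frac1\varepsilon p^\star$, $\nu_d$ and $\nu_T$ are printed with the opposite sign. The signs in (4.9) are those of [2, (2.9)].

The printed signs cannot hold in general. Take $N=2$, $\bar\lambda=1$, $R\ge T|\Omega|/2$, $y_0=y_T=(1,0)$ and $y_d=(1,-1/\nu_d)$. Then

$$y_\gamma=(1,0),\qquad\xi_\gamma=(0,1),\qquad u_\gamma=p_\gamma=\mu_\gamma=0,\qquad r_\gamma=\kappa_\gamma=0$$

is a stationary point for every $\gamma\ge1$ and every $\alpha_\gamma>0$, with $\vartheta_\gamma=(0,-1)$. The printed equation would require $2\int_{\Omega_T}\varphi_2=0$ for all $\varphi\in W$ with $\varphi(0)=0$.

The conclusions of Theorem 1 constitute the weak form of C-stationarity considered in [4]. As there, the product conditions (4.10) concern the approximating sequence, and we do not claim that they hold for the limit functions themselves. In the additional case $X=T\Sigma$, the functional $\vartheta^\star$ is the limit of the tangential part $P\vartheta_\gamma$, which is the only part of $\vartheta_\gamma$ that enters (3.1).
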